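\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{hyperref}

\title[Conditional bias reduction and infinite mean absolute error]
{Conditional bias reduction and infinite mean absolute error:\\
a proof by one likelihood comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{group sequential trial, conditional likelihood, sample mean, mean absolute error}

\begin{document}

\begin{abstract}
We give a short proof, based on the inequality $e^y \geq 1 + y$, of the theorem of Berckmoes, Ivanova, and Molenberghs that the conditional MLE after a group sequential trial can have infinite mean absolute error, while that of the sample mean tends to zero.
\end{abstract}

\maketitle

\section{Introduction}

Estimating a normal mean after a trial that may be stopped early is a classical problem in sequential analysis, see e.g. \cite{BIM18a, EF90, FDL00, LH99, MKA14}. We consider the two-stage model used in \cite{BIM18b}.

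The observations $X_1, X_2, \ldots$ are independent with common law $N(\mu,\sigma^2)$, and their partial sums are $K_m = X_1 + \cdots + X_m$. Given an integer $n \geq 1$, an interim analysis of the first $n$ observations determines whether the final sample size $N_n$ is $n$ or $2n$, according to
\begin{equation}
\mathbb{P}[N_n = n \mid X_1, \ldots, X_n] = \psi\left(K_n/n^\gamma\right).\label{eq:Rule}
\end{equation}
The Borel map $\psi : \mathbb{R} \to [0,1]$ and the exponent $\gamma \geq 0$ are fixed by the design.

Let $\sigma$ be known, and write $\phi$ for the standard normal density. We compare two estimators of $\mu$:

(a) the {\em marginal MLE}, which maximizes $\prod_{i=1}^{N_n} \sigma^{-1}\phi((X_i - \theta)/\sigma)$ over $\theta \in \mathbb{R}$, and so equals the sample mean $\widehat{\mu}_{N_n} = K_{N_n}/N_n$. Early stopping can make it biased (\cite{EF90}), but its bias and its mean squared error both tend to zero as $n \to \infty$ (\cite{BIM18a}).

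(b) the {\em conditional MLE} $\widehat{\mu}_{c,N_n}$, which, when $N_n = m$, maximizes
\begin{equation}
\mathcal{L}(\theta) = \frac{\mathbb{P}[N_n = m \mid X_1,\ldots,X_m]}{\mathbb{P}_\theta[N_n = m]} \prod_{i=1}^{m} \frac{1}{\sigma}\phi\left(\frac{X_i - \theta}{\sigma}\right).\label{eq:Likelihood}
\end{equation}
Here $\mathbb{P}_\theta$ refers to observations with mean $\theta$, and the numerator is free of $\theta$ by (\ref{eq:Rule}). This estimator is meant to correct for early stopping, and it coincides with the {\em conditional bias reduction estimate} (\cite{FDL00}).

Berckmoes, Ivanova, and Molenberghs (\cite{BIM18b}) found that, for $\mu = 0$, $\sigma = 1$, $\psi = 1_{[0,\infty[}$, and any $\gamma$,
\begin{equation}
\lim_{n \to \infty} \mathbb{E}[|\widehat{\mu}_{N_n}|] = 0, \quad \text{whereas} \quad \mathbb{E}[|\widehat{\mu}_{c,N_n}|] = \infty \text{ for every } n \geq 1.\label{eq:Main}
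\end{equation}
They compute the joint density of $N_n$ and $K_{N_n}$, invert the likelihood equation, and integrate the inverse map. The invertibility and the divergence of the resulting expression are both checked numerically. In related work, Kivaranovic and Leeb (\cite{KL21}, Proposition 1) show that the usual conditional confidence interval based on a normal variable truncated to a half-line has infinite expected length, because this length grows like the reciprocal of the distance to the truncation point. Our last step is the same as theirs. For the conditional MLE, such reciprocal growth could also be extracted from the likelihood equation by means of classical bounds on Mills' ratio (surveyed in \cite{D10}).

In this note, we prove (\ref{eq:Main}) without the joint density, the likelihood equation, or Mills' ratio. When $K_n > 0$, the conditional MLE is at least as likely as the parameter value $-1/K_n$, and we will see that this one comparison gives
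$$\widehat{\mu}_{c,N_n} \leq 3\widehat{\mu}_{N_n} - \frac{1}{4K_n}.$$
The last term is not integrable on $\{K_n > 0\}$, which accounts for the infinite error.

\section{Mean absolute error}

From now on $\mu = 0$, $\sigma = 1$, and $\psi = 1_{[0,\infty[}$. Whatever the value of $\gamma$, rule (\ref{eq:Rule}) then says that $N_n = n$ if $K_n \geq 0$ and $N_n = 2n$ if $K_n < 0$.

We start with the marginal MLE. It is one of the two numbers $K_n/n$ and $K_{2n}/(2n)$, and $\mathbb{E}[|K_m|] \leq \mathbb{E}[K_m^2]^{1/2} = \sqrt{m}$. Hence
\begin{equation}
\mathbb{E}[|\widehat{\mu}_{N_n}|] \leq \frac{\mathbb{E}[|K_n|]}{n} + \frac{\mathbb{E}[|K_{2n}|]}{2n} \leq \frac{2}{\sqrt{n}},\label{eq:Marginal}
\end{equation}
which proves the first half of (\ref{eq:Main}).

Next, we check that the conditional MLE is well defined, by the standard convexity argument for exponential families (cf. \cite{B78}). Suppose that we observe $N_n = m$ and $K_m = k$, where we discard the null event $\{K_n = 0\}$. The likelihood ratio of $\mathbb{P}_\theta$ to $\mathbb{P}_0$ for the first $m$ observations is $e^{\theta K_m - m\theta^2/2}$. So, up to a positive factor free of $\theta$, the reciprocal of (\ref{eq:Likelihood}) is
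\begin{equation}
R(\theta) = \frac{\mathbb{P}_\theta[N_n = m]}{e^{\theta k - m\theta^2/2}} = \mathbb{E}\left[e^{\theta(K_m - k)} 1_{\{N_n = m\}}\right],\label{eq:Reciprocal}
\end{equation}
with $m$ and $k$ held fixed in the expectation. On $\{N_n = m\}$, the variable $K_m - k$ takes each sign with positive probability: for $m = n$ because $k > 0$, and for $m = 2n$ because $K_{2n} - K_n$ is normal and independent of $K_n$. Thus the finite map $R$ is strictly convex and tends to $\infty$ as $\theta \to \pm\infty$. It therefore has a unique minimizer, which is $\widehat{\mu}_{c,N_n}$.\footnote{The minimizer is nondecreasing in $k$, hence measurable. Indeed, if $\theta$ and $\theta'$ are the minimizers for $k$ and $k'$, then multiplying the two inequalities that compare them gives $(\theta' - \theta)(k' - k) \geq 0$.}

We come to the comparison. Let $m = n$ and $k > 0$. As $K_n$ has law $N(0,n)$, formula (\ref{eq:Reciprocal}) shows that $t = \widehat{\mu}_{c,N_n}$ minimizes
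$$G(\theta) = \sqrt{2\pi n}\, R(\theta) = \int_0^\infty \exp\left(\theta(u - k) - \frac{u^2}{2n}\right) du.$$
In particular,
\begin{equation}
G(t) \leq G(-1/k) \leq \int_0^\infty e^{1 - u/k}\, du = ek \leq 3k.\label{eq:Upper}
\end{equation}
On the other hand, restricting the integral to $[0,4k]$ and using $e^y \geq 1 + y$,
\begin{equation}
G(t) \geq \int_0^{4k} \left(1 + t(u - k) - \frac{u^2}{2n}\right) du = 4k + 4k^2 t - \frac{32k^3}{3n}.\label{eq:Lower}
\end{equation}
Combining (\ref{eq:Upper}) with (\ref{eq:Lower}) and dividing by $4k^2$ gives $t \leq \frac{8k}{3n} - \frac{1}{4k}$. Since $k/n > 0$ is the sample mean, we obtain
\begin{equation}
\frac{1}{4K_n} \leq 3\widehat{\mu}_{N_n} - \widehat{\mu}_{c,N_n} \quad \text{on } \{K_n > 0\}.\label{eq:Key}
\end{equation}
Consequently, for every $n \geq 1$,
$$3\,\mathbb{E}[|\widehat{\mu}_{N_n}|] + \mathbb{E}[|\widehat{\mu}_{c,N_n}|] \geq \mathbb{E}\left[\frac{1_{\{K_n > 0\}}}{4K_n}\right] = \frac{1}{4\sqrt{n}} \int_0^\infty \frac{\phi(z)}{z}\, dz = \infty.$$
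The first term on the left is finite by (\ref{eq:Marginal}), so the second is infinite. This completes the proof of (\ref{eq:Main}).

\end{document}
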